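# The Width Law for Modality Focusing: Limits of Channel Nullification in Linear-Gaussian Crossmodal Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A crossmodal teacher is believed to teach best when it relies on features that the student can also perceive. Xue et al. (2023) obtain such teachers by nullifying feature channels. We determine how far any choice of channels can go in a linear-Gaussian version of their model, with least-squares distillation of $K$ logits and channels in uniformly random orientation.

Suppose the logits are uncorrelated with unit variance, and every combination of them draws a share $\gamma$ of its variance from shared features. Then removing the modality-specific part requires $\gamma^{-K/2}e^{-o(K)}$ channels, even with exhaustive search, soft masks, ridge refitting and ensembles. For random isometric encoders with latent dimension $e^{o(K)}$, this exponent is attained, and we find the limiting student risk at every exponential width. For general well-conditioned teachers, the logarithm of the critical width is, to leading order, the mutual information between the logits and the modality-specific features. We also find the exact exponent of a population version of the permutation ranking of Xue et al. It is optimal when the mask is applied to the network used for ranking, and strictly suboptimal when it is applied to a regularly trained teacher.

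## 1 Introduction

Knowledge distillation (KD) trains a student on the outputs of a teacher (Hinton et al., 2015). In crossmodal KD the two networks observe different modalities (Gupta et al., 2016), so part of the teacher's output may be unpredictable for the student.

Xue et al. (2023) describe this situation with the modality Venn diagram (MVD), which divides decisive features into modality-general and modality-specific ones. Their modality focusing hypothesis (MFH) says that the student improves as the teacher's modality-general share $\gamma$ grows. To raise this share on audio-visual data, they rank the teacher's channels and nullify the lowest ones, gaining about one point. They leave better separation of the two kinds of features open.

The natural next step is to search for better masks. A channel, however, may mix both kinds of features, and then it is unclear whether a good mask exists. We study this question for Gaussian latent features and least-squares logit matching. Our contributions are as follows.

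- We lower-bound the student's risk simultaneously over all masks, for every linear encoder in uniformly random orientation (Theorem 1).
- We evaluate the bound and match it for random isometric encoders whose latent dimension is subexponential in $K$ (Theorems 2 and 3). For *balanced* teachers, whose logits all have the same share in the sense of Section 3, masking $D$ channels can rotate the teacher toward the student by the angle $\arccos D^{-1/K}$, and asymptotically no further.
- In that balanced setting, we find the exact critical exponent of a population, squared-loss version of the ranking algorithm of Xue et al. (Theorem 4).
- We extend the lower bound to balanced two-layer linear teachers trained by gradient flow from a random isometry. We also give a weaker bound for arbitrary networks when the shared subspace is random (Propositions 1 and 2).

## 2 Related Work

### 2.1 Crossmodal KD

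The theorem of Xue et al. (2023) bounds the training loss of a linear student. Xie et al. (2025) give a mutual-information condition under which distillation helps in a Gaussian model. Jo and Um (2026) derive an exact gain identity in which teacher variation unexplained by the student's input acts as noise, as it does in our Eq. (1). These analyses take the teacher as given. Methods that modify the teacher include input-dependent masks (Li et al., 2025) and logit decomposition (Li et al., 2026), both of which use the ranking of Xue et al. as a baseline. We know of no earlier bound on what the best channel mask can achieve in crossmodal KD.

### 2.2 Pruning and Erasure

Features need not align with neurons (Elhage et al., 2022), although a dense affine map can erase a linearly encoded concept (Belrose et al., 2023). Malach et al. (2020) relate neuron pruning to random-feature models. Ferré et al. (2026) prove an $\Omega(d/\varepsilon)$ width bound for approximating one ReLU by neuron pruning. Our target lies exactly in the span of the channels, so the expressive power of the features is no obstacle. The exponent we find depends on the number of outputs and on the overlap between modalities.

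### 2.3 Probabilistic Tools

We use the identity that expresses ridge regression as a determinantal average of projections (Dereziński et al., 2020). Our construction follows the principle that changing a distribution by selection costs about $e^{\mathrm{KL}}$ samples (Chatterjee and Diaconis, 2018). The analysis of the ranking uses Gibbs conditioning (Csiszár, 1984). Trained encoders are handled through the conservation law of linear networks (Arora et al., 2018).

## 3 On the Efficacy of Channel Nullification

Let $z=(z^0,z^{sa})\sim N(0,I_d)$ collect the modality-general and teacher-specific features, and let $P_0,P_a$ be the two coordinate projections. The student sees $z^b=(z^0,z^{sb})\in\mathbb R^{d_b}$, where $z^{sb}$ is an independent standard Gaussian vector. This follows the MVD generation rule. As in the Gaussian experiments of Xue et al., we do not require each modality to determine the label. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|$ for the Euclidean or operator norm.

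A linear teacher is a matrix $T\in\mathbb R^{d\times K}$ with logits $T^\top z$. The regular teacher is $\Theta=\Theta_0+\Theta_a$, where $\Theta_0=P_0\Theta$ has rank $K$ and $\Theta_a=P_a\Theta$. For centered logits, $K$ is the number of classes minus one. We call $\Theta$ **balanced** with share $\gamma\in(0,1)$ if $\Theta^\top\Theta=I$ and $\Theta_0^\top\Theta_0=\gamma I$.

The student $\hat f$ regresses the teacher's logits on $z^b$ by least squares, using $n\ge d_b+2$ fresh pairs and no labels. Logit matching is the high-temperature limit of the usual KD loss (Hinton et al., 2015). The term $(P_aT)^\top z$ is independent noise in this regression. The inverse Wishart mean therefore gives

$$
\mathcal R(T):=\mathbb E\|\hat f(z^b)-\Theta_0^\top z\|^2=\|P_0T-\Theta_0\|_F^2+\nu\|P_aT\|_F^2,\qquad \nu=\frac{d_b}{n-d_b-1}. \tag{1}
$$

If the true class scores are $\Theta^\top z$, this is the student's excess squared risk. It vanishes exactly at the modality-general teacher $\Theta_0$, in agreement with MFH.

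Consider two implementations of the logits $(z^0_k+z^{sa}_k)/\sqrt2$, $k\le K$.

1. The channels are the coordinates of $z$. Nullifying $z^{sa}$ gives zero risk.
2. The channels are $(z^0_k\pm z^{sa}_k)/\sqrt2$. A mask can only rescale each logit, so the share stays at $1/2$.

The two teachers compute the same function, yet only one can be focused. A wider layer offers more channels to choose from. *How wide must a layer of mixed channels be before some mask can focus it?*

## 4 Proposed Approach

### 4.1 Masked Teachers

The teacher has $D\ge d$ channels $h=Gz$, where $G\in\mathbb R^{D\times d}$ has rank $d$ and rows $g_i^\top$. We call a random $G$ **unaligned** if $GO$ has the law of $G$ for every fixed orthogonal $O$. Any fixed encoder composed with a uniform rotation is unaligned. A **Haar encoder** is uniformly distributed subject to $G^\top G=I$.

A mask is any $m\in[0,\infty)^D$. It may depend on $G$, $\Theta$ and $P_0$, but not on the input. We allow two ways of using it.

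- **Frozen head.** If $G^\top G=I$, the minimum-norm head computing the regular logits is $G\Theta$. Masking gives $T=G^\top\mathrm{diag}(m)G\,\Theta$.
- **Refitted head.** For any $G$, regress the regular logits on the masked channels at population level, with ridge penalty $\lambda\ge0$. This gives $T=S(S+\lambda I)^+\Theta$, where $S=G^\top\mathrm{diag}(m)^2G$.

Let $\mathcal T(G)$ be the set of nonnegative combinations of these teachers. It includes every change of temperature and every logit-averaging ensemble.

For a positive definite matrix $M$ of any size, write

$$
H(M)=\mathrm{KL}\big(N(0,M)\,\|\,N(0,I)\big)=\tfrac12\big(\operatorname{tr}(M-I)-\ln\det M\big).
$$

Our results are expressed through

$$
\mathcal R^*(L)=\inf\{\mathcal R(cM\Theta):\ c\ge0,\ M\succ0,\ H(M)\le L\}
$$

and the mutual information between the logits and the teacher-specific features,

$$
\mathcal I=I(\Theta^\top z;\,z^{sa})=\frac12\ln\frac{\det\Theta^\top\Theta}{\det\Theta_0^\top\Theta_0}.
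$$

### 4.2 The Width Law

Selecting channels changes the covariance of their weight vectors from $I$ to some $M$. The first theorem shows that the available budget for $H(M)$ is about $\ln D$.

**Theorem 1 (Lower bound for all masks).** *Let $G$ be unaligned and $\delta\in(0,1)$. With probability at least $1-\delta$, every $T\in\mathcal T(G)$ satisfies*

$$
\mathcal R(T)\ge\mathcal R^*\big(\ln(2D/\delta)\big).
$$

For a balanced teacher, put $\phi=\arccos\sqrt\gamma$ and $\psi(L)=\arccos e^{-L/K}$. Define

$$
r(\omega)=\frac{\gamma\,\nu\tan^2\chi}{1+\nu\tan^2\chi},\qquad\text{where }\chi=\max(\phi-\omega,0).
$$

The unmasked teacher at its best temperature has risk $Kr(0)$.

**Theorem 2 (Value of the bound).**

*(a) $\mathcal R^*(L)=0$ if and only if $L\ge\mathcal I$. If $\Theta^\top\Theta\preceq I$, $\Theta_0^\top\Theta_0\succeq\gamma_0I$ with $\gamma_0>0$, and $0\le L\le\mathcal I$, then*

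$$
\mathcal R^*(L)\ge\frac{\min(1,\nu)\,\gamma_0^4}{16\ln^2(2/\gamma_0)}\cdot\frac{(\mathcal I-L)^2}{K}.
$$

*(b) If $\Theta$ is balanced, then $e^{\mathcal I}=\gamma^{-K/2}$ and $\mathcal R^*(L)=K\,r(\psi(L))$ for all $L\ge0$.*

**Theorem 3 (Matching masks).** *Let $G$ be a Haar encoder, $\Theta^\top\Theta\preceq I$ and $\varepsilon,\delta\in(0,1/2]$. Suppose either that $L=\mathcal I$, or that $\Theta$ is balanced and $0\le L\le\mathcal I$. If*

$$
\ln D\ge L+\frac{2\sqrt L}{\varepsilon}+\ln\frac{6d^2}{\varepsilon^2\delta},
$$

*then with probability at least $1-\delta$, some $0/1$ mask with a frozen, rescaled head satisfies*

$$
\sqrt{\mathcal R(T)}\le\sqrt{\mathcal R^*(L)}+17\varepsilon\sqrt{K\max(1,\nu)}.
$$

Below, "with high probability" means with probability tending to one as $K\to\infty$.

**Corollary 1 (The width law).** *Let $G$ be a Haar encoder and let $K\to\infty$ with $\ln d=o(K)$. Fix $\nu,\gamma_0,\eta>0$, and assume $\Theta^\top\Theta\preceq I$ and $\Theta_0^\top\Theta_0\succeq\gamma_0I$. Write $\mathcal R_{\rm best}=\inf_{T\in\mathcal T(G)}\mathcal R(T)$. With high probability,*

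$$
\mathcal R_{\rm best}=\Omega(K)\ \text{ if }\ln D\le\mathcal I-\eta K,\qquad \mathcal R_{\rm best}=o(K)\ \text{ if }\ln D\ge\mathcal I+\eta K.
$$

*If $\Theta$ is balanced with fixed $\gamma$ and $(\ln D)/K\to w\in(0,\infty)$, then $\mathcal R_{\rm best}/K\to r(\arccos e^{-w})$ in probability.*

The proofs are in Appendices A and B.

### 4.3 Implications

**Better search has limited value when there are many classes.** We have $\psi(L)\le\sqrt{2L/K}$. For balanced teachers with fixed $\gamma,\nu$ and unaligned encoders of width $e^{o(K)}$, the best mask therefore removes a vanishing fraction of the student's risk. The bound is also informative at finite size. For $K=100$, $D=512$, $\gamma=1/4$ and $\nu=1$, at least 39% of the unmasked risk $Kr(0)$ survives every mask, with probability at least $0.99$.

**The barrier is specific to masking.** With an isometric encoder, the dense head $G\Theta_0$ has zero risk already at $D=d$. Refitting to the regular logits does not find this head, because the student's modality then enters only through the mask. To avoid the barrier, paired data should enter the head directly.

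## 5 Further Results

### 5.1 The Permutation Ranking

Algorithm 1 of Xue et al. jointly trains a network $f_1$ on the teacher's channels and a network $f_2$ on the student's input. Its objective is the sum of two task losses and a distance between the outputs. The salience of a channel is that distance after the channel is permuted.

We analyze a population version. Both networks are linear, $f_1$ has a minimum-norm head, all three losses are squared losses, and the true scores are the regular logits. A permuted channel is replaced by an independent copy. Minimizing over the three feature blocks separately gives

$$
f_1=(\Theta_0+\tfrac12\Theta_a)^\top z,\qquad f_2=\Theta_0^\top z.
$$

The mask can be applied either to $f_1$ itself or to the regular teacher. To cover both cases, let $\Theta$ now denote the teacher being masked, and write $f_1=(\Theta_0+\kappa\Theta_a)^\top z$. Then $\kappa=1$ in the first case and $\kappa=1/2$ in the second. Let $\mathcal R_{\rm rank}$ be the least risk obtained by keeping the most salient channels with a frozen head, optimized over their number and the temperature.

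**Theorem 4 (Exact exponent of the ranking).** *Let $\Theta$ be balanced and $G$ a Haar encoder. Fix $\gamma,\nu$, and let $K\to\infty$ with $\ln d=o(K)$ and $(\ln D)/K\to w\in(0,\infty)$. Put*

$$
w_1=\tfrac12\ln(1/\gamma),\qquad w_{1/2}=\tfrac12(1/\gamma-1).
$$

*If $w>w_\kappa$, then $\mathcal R_{\rm rank}/K\to0$ in probability. If $w<w_\kappa$, then $\mathcal R_{\rm rank}=\Omega(K)$ with high probability.*

By Corollary 1, no mask has a better critical exponent than the ranking when $\kappa=1$. When $\kappa=1/2$, the ranking needs exponentially more channels than the best mask. The proof is in Appendix C.

If the regular teacher has share $\gamma$, then $f_1$ is, after rescaling, balanced with share $4\gamma/(1+3\gamma)$. Table 1 evaluates the exponents at the three shares in Table 2 of Xue et al.

**Table 1.** The base $b$ of the critical width $b^{K+o(K)}$.

| Share of regular teacher | Regular teacher, best mask | Regular teacher, ranking | $f_1$, best mask or ranking |
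|---|---|---|---|
| 0.25 | 2.00 | 4.48 | 1.32 |
| 0.50 | 1.41 | 1.65 | 1.12 |
| 0.75 | 1.15 | 1.18 | 1.04 |

### 5.2 Trained Encoders

An encoder trained on the task is no longer unaligned. In the following setting, training strengthens the lower bound.

**Proposition 1.** *Train a teacher $z\mapsto W^\top Gz$ by gradient flow on a fixed smooth loss of $G^\top W$. Start from $W=0$ and $G=\sigma G_0$, where $\sigma>0$ and $G_0$ is a Haar encoder. Suppose that at a fixed time, or at the limit of the flow, $\Theta=G^\top W$ is balanced. Define $\tau\in(0,1)$ by $\tau^2=2\sigma^2/(\sigma^2+\sqrt{\sigma^4+4})$. With probability at least $1-\delta$, every $m\in[0,\infty)^D$ satisfies*

$$
\mathcal R\big(G^\top\mathrm{diag}(m)W\big)\ge K\,r\Big(\arctan\big(\tau\sqrt{(2D/\delta)^{2/K}-1}\,\big)\Big).
$$

### 5.3 Arbitrary Networks

A counting argument gives a weaker limit for any architecture built without knowledge of the student's modality. The modality-general part of a balanced teacher has the form $\Theta_0=\gamma\Theta+\sqrt{\gamma(1-\gamma)}\,\Theta'$, where $\Theta'$ is an orthonormal $K$-frame orthogonal to $\Theta$. We now fix $\Theta$ and let the shared subspace be random, so that $\Theta'$ is uniform among such frames.

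**Proposition 2.** *Let $d\ge2K$, and fix square-integrable functions $f_m:\mathbb R^d\to\mathbb R^K$ for $m\in\{0,1\}^D$. With probability at least $1-\delta$ over $\Theta'$, all $m$ and $c\ge0$ satisfy*

$$
\mathbb E_z\|cf_m(z)-\Theta_0^\top z\|^2\ge K\gamma(1-\gamma)\left(1-\frac{2(d+1)\ln(2^D/\delta)}{K(d-K)^2}\right).
$$

Here $f_m$ can be any network under mask $m$, retrained in any way that does not use the student's modality. The rescaled regular teacher attains $K\gamma(1-\gamma)$. For $D=d=512$, $K=100$ and $\delta=0.01$, no mask reduces this squared distance by more than 2.2%. Both propositions are proved in Appendix D.

## 6 Conclusion and Future Work

For well-conditioned linear-Gaussian teachers with random isometric encoders and subexponential latent dimension, channel nullification achieves modality focusing at width $e^{\mathcal I+o(K)}$. For balanced teachers, the population permutation ranking already attains this exponent on the network it is computed from. Our results concern squared-loss distillation, and we report no experiments. Open directions include (i) the classification error under finite-temperature KD, (ii) a sharp law for nonlinear encoders, and (iii) masks that depend on the input.

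## Appendix A: Proof of Theorem 1

The function $H$ is convex and nonnegative, vanishes only at $I$, and has compact sublevel sets. Direct expansion shows that for $M,\Lambda\succ0$,

$$
H(M)=\tfrac12\langle I-\Lambda,M\rangle+\tfrac12\ln\det\Lambda+H(\Lambda^{1/2}M\Lambda^{1/2}). \tag{2}
$$

For a set $J$ of channels with linearly independent rows, let $\Pi_J$ be the orthogonal projection onto their span.

**Lemma 1.** *Every $T\in\mathcal T(G)$ equals $M\Theta$, where $M$ is a nonnegative combination of the $\Pi_J$.*

*Proof.* A frozen head has $M=\sum_im_ig_ig_i^\top$. A refit with $\lambda=0$ has $M=SS^+$, which is some $\Pi_J$.

For $\lambda>0$, put $X=\mathrm{diag}(m)G/\sqrt\lambda$, so that $M=X^\top(I+XX^\top)^{-1}X$. Let $X_J$ consist of the rows in $J$, and let $v_J=\det X_JX_J^\top$, with $v_\emptyset=1$. For a unit vector $u$, expand $\det(I+X(I-uu^\top)X^\top)$ into principal minors. Applying the matrix determinant lemma to both sides gives

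$$
\det(I+XX^\top)\,(1-u^\top Mu)=\sum_Jv_J\,(1-u^\top\Pi_Ju).
$$

Dependent sets contribute zero. Since $\sum_Jv_J=\det(I+XX^\top)$, we get $M=\sum_Jv_J\Pi_J/\sum_Jv_J$. ∎

**Lemma 2.** *If $\Pi$ is a uniformly random projection of rank $s$ and $Q\prec I$ is symmetric, then $\Pr[\langle Q,\Pi\rangle>0]\le\det(I-Q)^{-s/2}$.*

*Proof.* Write an $s\times d$ standard Gaussian matrix as $Z=(ZZ^\top)^{1/2}F$. The polar factor $F$ is uniform and independent of $ZZ^\top$. We may take $\Pi=F^\top F$, and then $\mathbb E[Z^\top Z\mid F]=d\,\Pi$. Markov's and Jensen's inequalities give

$$
\Pr[\langle Q,\Pi\rangle>0]\le\mathbb Ee^{d\langle Q,\Pi\rangle/2}\le\mathbb Ee^{\langle Q,Z^\top Z\rangle/2}=\det(I-Q)^{-s/2}.\qquad∎
$$

**Proof of Theorem 1.** Let $L=\ln(2D/\delta)$. In the space of symmetric matrices, consider

$$
\mathcal C=\{cM:c\ge0,\ H(M)\le L\},\qquad\mathcal U=\{M:\mathcal R(M\Theta)<\mathcal R^*(L)\}.
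$$

The set $\mathcal C$ is a convex cone. The set $\mathcal U$ is open, convex and disjoint from $\mathcal C$. If $\mathcal U$ is empty, Lemma 1 finishes the proof. Otherwise, separation gives a symmetric $Q\ne0$ with $\langle Q,\cdot\rangle\le0$ on $\mathcal C$ and $\langle Q,\cdot\rangle>0$ on $\mathcal U$. The first inequality is strict on the open set $\{H<L\}$. In particular, $\operatorname{tr}Q<0$.

If $Q\preceq0$, then $\mathcal U$ contains no positive semidefinite matrix, and again we are done. Otherwise, $x\mapsto\langle Q,(I-xQ)^{-1}\rangle$ starts negative and tends to $+\infty$ as $x\uparrow1/\lambda_{\max}(Q)$. Rescale $Q$ so that $Q\prec I$ and this function vanishes at $x=1$.

The matrix $M=(I-Q)^{-1}$ has $\langle Q,M\rangle=0$, so $H(M)\ge L$. By (2), $H(M)=\frac12\ln\det(I-Q)$. Hence $\det(I-Q)^{-1/2}\le e^{-L}$.

Replace $G$ by $GO$, with $O$ an independent uniform orthogonal matrix, and condition on $G$. Each $\Pi_J$ is then uniform of rank $|J|$. By Lemma 2,

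$$
\Pr[\exists J:\langle Q,\Pi_J\rangle>0]\le\sum_{s\ge1}\binom Dse^{-sL}\le e^{\delta/2}-1\le\delta.
$$

Outside this event, every $M$ in Lemma 1 has $\langle Q,M\rangle\le0$ and so lies outside $\mathcal U$. ∎

**Remark.** The proof applies unchanged to any finite convex function of $M$ in place of $\mathcal R(M\Theta)$. The lower bound is then the infimum of that function over $\mathcal C$.

## Appendix B: Proofs of Theorems 2 and 3

**Lemma 3.** *Let $\Theta=X+Y$, where $X$ has rank $K$ and $X^\top Y=0$. Put $L_X=\frac12\ln(\det\Theta^\top\Theta/\det X^\top X)$. Every $M\succ0$ satisfies*

$$
\langle M\Theta,\,Y(X^\top X)^{-1}\rangle\ge L_X-H(M).
$$

*Moreover, some $M$ with $0\prec M\preceq2I$ has $M\Theta=X$ and $H(M)=L_X$.*

*Proof.* Let $B=Y(X^\top X)^{-1}X^\top$ and

$$
\Lambda=I+B+B^\top+2BB^\top=\tfrac12I+\tfrac12(I+2B)(I+2B)^\top\succeq\tfrac12I.
$$

The map $B$ sends the range of $X$ into its orthogonal complement and vanishes on that complement. Thus $\Lambda X=X+Y=\Theta$. A Schur complement for this splitting gives

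$$
\det\Lambda=\det(I+BB^\top)=\det\big(I+(X^\top X)^{-1}Y^\top Y\big)=e^{2L_X}.
$$

Also $\Lambda-I=E+E^\top$, where $E=B+BB^\top=Y(X^\top X)^{-1}\Theta^\top$. Eq. (2) now gives the inequality, with equality at $M=\Lambda^{-1}$. For this $M$ we have $M\Theta=X$, so the left side is zero and $H(M)=L_X$. ∎

For balanced $\Theta$, put $U=\Theta_0/\cos\phi$, $V=\Theta_a/\sin\phi$ and $\Theta'=\sin\phi\,U-\cos\phi\,V$. Both $(U,V)$ and $(\Theta,\Theta')$ have orthonormal columns. For a teacher $T$, let $a=\langle T,U\rangle/K$ and $b=\langle T,V\rangle/K$. Cauchy–Schwarz gives

$$
\mathcal R(T)/K\ge(a-\sqrt\gamma)^2+\nu b^2, \tag{3}
$$

with equality if $T=aU+bV$.

**Lemma 4.** *Let $\Theta$ be balanced, $L\ge0$ and $\psi=\psi(L)$.*

*(i) If $H(M)\le L$, then $\langle M\Theta,\Theta'\rangle\le\tan\psi\,\langle M\Theta,\Theta\rangle$. Some $M\preceq2I$ has $H(M)=L$ and $M\Theta=\cos\psi\,(\cos\psi\,\Theta+\sin\psi\,\Theta')$.*

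*(ii) If $0\le\omega<\pi/2$ and $\langle T,\Theta'\rangle\le\tan\omega\,\langle T,\Theta\rangle$, then $\mathcal R(T)\ge Kr(\omega)$.*

*Proof.* (i) If $L=0$, then $M=I$. Otherwise, apply Lemma 3 to

$$
X=\cos\psi\,(\cos\psi\,\Theta+\sin\psi\,\Theta'),\qquad Y=\sin\psi\,(\sin\psi\,\Theta-\cos\psi\,\Theta'),
$$

for which $L_X=-K\ln\cos\psi=L$.

(ii) We may assume $\chi=\phi-\omega>0$. The hypothesis then reads $b\ge a\tan\chi$. If $a\le0$, the right side of (3) is at least $\gamma\ge r(\omega)$. If $a>0$, it is at least $(a-\sqrt\gamma)^2+\nu a^2\tan^2\chi$. The minimum of this expression is $r(\omega)$, attained at $a=\sqrt\gamma/(1+\nu\tan^2\chi)$. ∎

**Proof of Theorem 2.** (a) Lemma 3 with $X=\Theta_0$ shows that $\mathcal R^*(\mathcal I)=0$, attained with $c=1$ and $M\preceq2I$.

For the lower bound, let $H(M)\le L\le\mathcal I$, $T=cM\Theta$ and $x=\|T-\Theta_0\|_F/\sqrt K$. The same lemma gives

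$$
c(\mathcal I-L)\le\langle T-\Theta_0,\ \Theta_a(\Theta_0^\top\Theta_0)^{-1}\rangle\le xK/\gamma_0.
$$

Next, use (2) with $\Lambda=I-\frac12\Theta\Theta^\top$, together with $\mathcal I\le\frac K2\ln(1/\gamma_0)$:

$$
\langle M\Theta,\Theta\rangle\le4L+2K\ln2\le2K\ln(2/\gamma_0).
$$

On the other hand, $\langle T,\Theta\rangle\ge K(\gamma_0-x)$. If $x\le\gamma_0/2$, it follows that $c\ge\gamma_0/(4\ln(2/\gamma_0))$, and hence

$$
x\ge\frac{\gamma_0^2(\mathcal I-L)}{4K\ln(2/\gamma_0)}.
$$

The right side is at most $\gamma_0^2/8$, so this inequality also holds when $x>\gamma_0/2$. The stated bound follows from $\mathcal R(T)\ge\min(1,\nu)Kx^2$. Every $\Theta$ meets the hypotheses after rescaling, for some $\gamma_0>0$, which proves the "only if" statement.

(b) The value of $\mathcal I$ is immediate, and Lemma 4 gives $\mathcal R^*(L)\ge Kr(\psi)$. For $L\ge\mathcal I$, both sides vanish. For $L\le\mathcal I$, put $\chi=\phi-\psi\ge0$. The matrix in Lemma 4(i) has $M\Theta=\cos\psi\,(\cos\chi\,U+\sin\chi\,V)$. It attains $Kr(\psi)$ with

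$$
c=\frac{\cos\phi}{\cos\psi\cos\chi\,(1+\nu\tan^2\chi)}\le1.\qquad∎
$$

**Proof of Theorem 3.** By the preceding proof, $\mathcal R^*(L)=\mathcal R(cM\Theta)$ for some $c\le1$ and $M\preceq2I$ with $H(M)=L$. Realize the Haar encoder as

$$
g_i=N\xi_i/\sqrt D,\qquad N=\bar S^{-1/2},\qquad\bar S=\frac1D\sum_i\xi_i\xi_i^\top, \tag{4}
$$

where the $\xi_i\sim N(0,I_d)$ are independent.

Let $\ell$ be the log-density ratio of $N(0,M)$ to $N(0,I)$, and let $\mathbb E_M$ denote expectation under $N(0,M)$. Under this law, $\ell$ has mean $L$ and variance $\frac12\|M-I\|_F^2$. The variance is at most $4L$, because $(\mu-1)^2\le4(\mu-1-\ln\mu)$ for $0<\mu\le2$. With $L'=L+2\sqrt L/\varepsilon$, Chebyshev's inequality gives $\Pr_M[\ell>L']\le\varepsilon^2$.

Keep channel $i$ independently with probability $e^{\ell(\xi_i)-L'}\mathbf 1\{\ell(\xi_i)\le L'\}$. Put $\hat M=e^{L'}D^{-1}\sum_im_i\xi_i\xi_i^\top$. Then $\mathbb E\hat M=\mathbb E_M[\xi\xi^\top\mathbf 1\{\ell\le L'\}]$, and Cauchy–Schwarz gives $\|\mathbb E\hat M-M\|\le2\sqrt3\,\varepsilon$. The assumption on $D$ gives

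$$
\mathbb E\|\hat M-\mathbb E\hat M\|_F^2\le\frac{e^{L'}}D\mathbb E_M\|\xi\|^4\le\frac{12d^2e^{L'}}D\le2\varepsilon^2\delta,
$$

$$
\mathbb E\|\bar S-I\|_F^2=\frac{d(d+1)}D\le\frac{\varepsilon^2\delta}3.
$$

By Markov's inequality, with probability at least $1-\delta$ we have $\|\hat M-M\|\le6\varepsilon$ and $\|\bar S-I\|\le\varepsilon$. On this event $\|N\|^2\le2$ and $\|N-I\|\le\varepsilon$, so

$$
\|e^{L'}G^\top\mathrm{diag}(m)G-M\|=\|N\hat MN-M\|\le12\varepsilon+2(1+\sqrt2)\varepsilon\le17\varepsilon.
$$

Finally, $\|\Theta\|_F\le\sqrt K$, and $\sqrt{\mathcal R}$ is $\sqrt{\max(1,\nu)}$-Lipschitz in Frobenius norm. ∎

**Proof of Corollary 1.** For the lower bounds, apply Theorems 1 and 2 with $\delta=1/K$. For the upper bounds, apply Theorem 3 with $\varepsilon=\delta=K^{-1/4}$. Its requirement is then $\ln D\ge L+o(K)$, since $L\le\mathcal I=O(K)$. Take $L=\mathcal I$ for the general statement. In the balanced case, take $L=\min(\mathcal I,w'K)$ and let $w'\uparrow w$. ∎

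## Appendix C: Proof of Theorem 4

**Step 1: The salience is nearly a quadratic form.** Let $A=\Theta_0+\kappa\Theta_a$. Replacing $h_i$ by an independent copy $h_i'$ adds $A^\top g_i(h_i'-h_i)$ to $f_1-f_2=\kappa\Theta_a^\top z$. The salience is therefore

$$
p_i=p_0+2\|g_i\|^2\|A^\top g_i\|^2-2\kappa\langle A^\top g_i,\Theta_a^\top g_i\rangle,\qquad p_0=\kappa^2\|\Theta_a\|_F^2.
$$

Use the representation (4). Let $C_i$ be $1/K$ times the $2\times2$ Gram matrix of the vectors $U^\top\xi_i$ and $V^\top\xi_i$. Set

$$
t=\tan\phi,\qquad Q=-\begin{pmatrix}0&t\\t&2\kappa t^2\end{pmatrix},\qquad q_i=K\langle Q,C_i\rangle=-\frac2\gamma\langle A^\top\xi_i,\Theta_a^\top\xi_i\rangle.
$$

The second moment of $\bar S-I$ and the chi-square tail bound show that, with high probability,

$$
\|N-I\|\le D^{-1/3},\qquad\max_i\|\xi_i\|^2\le2d+6\ln D=e^{o(K)}. \tag{5}
$$

On this event, for large $K$, the rescaled saliences $\tilde q_i=D(p_i-p_0)/(\kappa\gamma)$ satisfy $|\tilde q_i-q_i|\le\Delta:=D^{-1/4}$ for all $i$.

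**Step 2: Large deviations.** Each $C_i$ averages $K$ independent matrices $\zeta\zeta^\top$ with $\zeta\sim N(0,I_2)$. Their moment generating function is finite near zero. By (2), the Legendre transform of its logarithm is $H$, extended by $+\infty$ off the positive definite cone. Cramér's theorem (Dembo and Zeitouni, 1998, Corollary 6.1.6) thus gives, for closed $F$ and open $O$,

$$
\limsup\tfrac1K\ln\Pr[C_1\in F]\le-\inf_FH,\qquad\liminf\tfrac1K\ln\Pr[C_1\in O]\ge-\inf_OH.
$$

For $\lambda\in[0,1]$, let $M_\lambda=(I-\lambda Q)^{-1}\succ0$, and let $\theta=(\cos\phi,\sin\phi)^\top$. Direct calculation gives

$$
H(M_1)=w_\kappa,\qquad M_1\theta=(\sqrt\gamma,0)^\top,\qquad(M_\lambda\theta)_2=\frac{(1-\lambda)\sin\phi}{\det(I-\lambda Q)}. \tag{6}
$$

By (2), for $C\succ0$,

$$
\langle Q,C\rangle\ge\langle Q,M_\lambda\rangle\quad\Longrightarrow\quad H(C)\ge H(M_\lambda)+H(M_\lambda^{-1/2}CM_\lambda^{-1/2}). \tag{7}
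$$

**Step 3: Success when $w>w_\kappa$.** Let $\pi(x)=\Pr[q_1\ge x]$ and $x_0=K\langle Q,M_1\rangle$. Cramér's lower bound and continuity of $H$ at $M_1$ give $\pi(x_0+1)\ge e^{-Kw_\kappa-o(K)}$. Hence $\ln\pi$ falls by $O(K)$ on $[x_0,x_0+1]$. By the pigeonhole principle, some subinterval $[x-\Delta,x+\Delta]$ satisfies

$$
\pi(x-\Delta)\le(1+O(K\Delta))\,\pi_+,\qquad\pi_+:=\pi(x+\Delta).
$$

Keep $J=\{i:\tilde q_i\ge x\}$, which is a set of most salient channels. On (5), it contains $J_+=\{i:q_i\ge x+\Delta\}$, and its other members have $q_i\in[x-\Delta,x+\Delta)$. Markov's inequality gives $|J\setminus J_+|\le D^{4/5}\pi_+$ with high probability. By (5), these channels contribute $o(1)$ in operator norm to

$$
\hat M=\frac1{D\pi_+}\sum_{i\in J}\xi_i\xi_i^\top.
$$

Let $\mathbb E_+$ denote expectation conditioned on $q_1\ge x+\Delta$. Since $\mathbb Ee^{\|\xi_1\|^2/4}=2^{d/2}$ and $\pi_+\ge e^{-O(K)}$, we have $\mathbb E_+\|\xi_1\|^4=O((d+K)^2)$. The contribution of $J_+$ to $\hat M$ has mean $\mathbb E_+\xi_1\xi_1^\top$. Its expected squared Frobenius deviation is $O((d+K)^2/(D\pi_+))$, which tends to zero because $w>w_\kappa$.

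The conditioning event depends only on $C_1$. It is therefore invariant under applying one orthogonal map to both $U^\top\xi_1$ and $V^\top\xi_1$. Consequently $\mathbb E_+\xi_1\xi_1^\top$ acts as $(\mathbb E_+C_1)\otimes I_K$ on the span of $(U,V)$, and as the identity on its orthogonal complement.

By (7) with $\lambda=1$ and Cramér's upper bound, $C_1\to M_1$ in conditional probability. The bound $\Pr[\operatorname{tr}C_1>y]\le2^Ke^{-Ky/4}$, divided by $\pi_+$, gives uniform integrability. Thus $\mathbb E_+C_1\to M_1$. By (5) and (6), the rescaled masked teacher $N\hat MN\Theta$ is within $o(\sqrt K)$ of $\Theta_0$ in Frobenius norm, with high probability. Its risk is $o(K)$.

**Step 4: Failure when $w<w_\kappa$.** The empty mask has risk $\gamma K$. For nonempty $J$, let $\bar C_J$ be the average of the $C_i$ over $J$, and let $\rho_J=K^{-1}\ln(D/|J|)$. For each fixed $\eta>0$, the following hold with high probability.

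(A) Every nonempty $J$ has $H(\bar C_J)\le\rho_J+4\eta$.

(B) For a fixed $\lambda$ with $H(M_\lambda)<w$, at least $De^{-K(H(M_\lambda)+\eta)}$ channels have $\langle Q,C_i\rangle>\langle Q,M_\lambda\rangle-\eta$.

To prove (A), use Cramér's upper bound and Markov's inequality. With high probability, no channel has $H(C_i)\ge w+1$. Also, for each of the finitely many integers $k\ge1$ with $k\eta\le w+1+3\eta$, at most $De^{-K(k-1)\eta}$ channels have $H(C_i)\ge k\eta$. Choosing $k\eta\in(\rho_J+2\eta,\rho_J+3\eta]$ shows that at most $e^{-K\eta}|J|$ channels have $H(C_i)\ge\rho_J+3\eta$. Convexity of $H$ gives (A). Statement (B) follows from Cramér's lower bound and Chebyshev's inequality, since the count is binomial with diverging mean.

Suppose the theorem's lower bound fails. By diagonalization, there is a sequence $K\to\infty$ of realizations with two properties. First, (5), (A) and (B) eventually hold for each rational $\eta$ and each admissible rational $\lambda$. Second, some set $J$ of most salient channels attains risk $o(K)$. Pass to a subsequence with $\rho_J\to\rho\le w$ and $\bar C_J\to C$. By (A), this is possible and $H(C)\le\rho$.

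Let $\lambda$ be the smallest solution of $H(M_\lambda)=\rho$. Since $\rho<H(M_1)$, we have $\lambda<1$. We claim that $C=M_\lambda$.

If $\rho=0$, both matrices equal $I$. Otherwise, take a rational $\lambda'\in[0,\lambda)$ and a rational $\eta\in(0,\rho-H(M_{\lambda'}))$. By (B), eventually more than $|J|$ channels have $\langle Q,C_i\rangle>\langle Q,M_{\lambda'}\rangle-\eta$. Since $J$ consists of the most salient channels, each of its members satisfies this inequality up to an error $2\Delta/K$. Averaging and taking limits gives $\langle Q,C\rangle\ge\langle Q,M_\lambda\rangle$. Together with $H(C)\le H(M_\lambda)$, Eq. (7) proves the claim.

The masked teacher is a nonnegative multiple of $N\big(|J|^{-1}\sum_{i\in J}\xi_i\xi_i^\top\big)N\Theta$. By (5), the coordinates $(a,b)$ of this matrix equal $\bar C_J\theta+o(1)$, and so converge to $M_\lambda\theta$. The limit of $b$ is positive by (6). Hence $\inf_{c\ge0}[(ca-\sqrt\gamma)^2+\nu c^2b^2]$ stays bounded away from zero. By (3), this contradicts risk $o(K)$. ∎

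## Appendix D: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\nabla$ be the gradient of the loss at $G^\top W$. The flow is $\dot G=-W\nabla^\top$, $\dot W=-G\nabla$. Thus $G=G_0A$ and $W=G_0B$, where $(A,B)$ solves the same equations from $(\sigma I,0)$ and does not depend on $G_0$.

Differentiation shows that $AA^\top-BB^\top=\sigma^2I$ is conserved. Since $\Theta=A^\top B$, the matrix $\Sigma=A^\top A$ satisfies

$$
\Sigma\succeq\sigma^2I,\qquad\Sigma^2-\sigma^2\Sigma=\Theta\Theta^\top.
$$

Here $\Pi=\Theta\Theta^\top$ is a projection, and $x^2-\sigma^2x$ is injective on $[\sigma^2,\infty)$. Therefore $\Sigma^{1/2}=(\sigma/\tau)E$, where $E=\Pi+\tau(I-\Pi)$.

Write $A=O\Sigma^{1/2}$ with $O$ orthogonal. Then $B=(\tau/\sigma)O\Theta$, and the masked teacher is

$$
T=EM\Theta,\qquad M=(G_0O)^\top\mathrm{diag}(m)(G_0O).
$$

The matrix $G_0O$ is a Haar encoder. By the remark in Appendix A, it suffices to bound $\mathcal R(T)$ for $T=cEM\Theta$ with $c\ge0$ and $H(M)\le L=\ln(2D/\delta)$. Since $E\Theta=\Theta$ and $E\Theta'=\tau\Theta'$, Lemma 4(i) gives

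$$
\langle T,\Theta'\rangle\le\tau\tan\psi(L)\,\langle T,\Theta\rangle.
$$

Now apply Lemma 4(ii), noting that $\tan\psi(L)=\sqrt{e^{2L/K}-1}$. ∎

**Proof of Proposition 2.** Let $E_m$ be the matrix $(I-\Theta\Theta^\top)\mathbb E[zf_m(z)^\top]$ normalized to Frobenius norm one, or zero if it vanishes. Project the error in $L^2$ onto the linear functions of $(I-\Theta\Theta^\top)z$, and minimize over $c\ge0$. This gives

$$
\mathbb E_z\|cf_m(z)-\Theta_0^\top z\|^2\ge\gamma(1-\gamma)\Big(K-\max(\langle E_m,\Theta'\rangle,0)^2\Big).
$$

Work in the orthogonal complement of the range of $\Theta$. Realize $\Theta'$ as the polar factor of a $(d-K)\times K$ standard Gaussian matrix $Z$. Let $s$ be a uniformly chosen singular value of $Z$. Independence and rotational invariance of $Z^\top Z$ give $\mathbb E[Z\mid\Theta']=(\mathbb Es)\Theta'$.

The Wishart moments are $\mathbb Es^2=d-K$ and $\mathbb Es^4=(d-K)(d+1)$. By Hölder's inequality,

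$$
(\mathbb Es)^2\ge\frac{(\mathbb Es^2)^3}{\mathbb Es^4}=\frac{(d-K)^2}{d+1}.
$$

Jensen's inequality gives $\mathbb E\exp\big(u(\mathbb Es)\langle E_m,\Theta'\rangle\big)\le e^{u^2/2}$ for every real $u$. Hence, for $x>0$,

$$
\Pr[\langle E_m,\Theta'\rangle>x]\le\exp\left(-\frac{(d-K)^2x^2}{2(d+1)}\right).
$$

A union bound over the $2^D$ masks completes the proof. ∎
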